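# Quantified Streams: A Decidable Second-Order Logic over Boolean Algebras

Claude

*Autonomous unpublished manuscript*

**Abstract.** We introduce QS (Quantified Streams), a logic whose variables range over arbitrary infinite sequences of elements of a Boolean algebra. An atomic formula says that an ω-regular property holds at every point of the Stone space. Negation and stream quantifiers may be nested freely. **We prove that QS is decidable over the countable atomless Boolean algebra, and over the class of all countable Boolean algebras.** Over the countable atomless algebra we also relate QS to Asor's temporal logic GS. Arbitrary GS conditions on runs may be added outside the stream quantifiers, and time-compatible synthesis is decidable for a negation-free fragment. Inside the quantifiers, a constant-free invariant without lookback preserves decidability exactly when it is an equation. The method also decides the monadic fragment of Moschovakis's topological model of intuitionistic analysis.

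## 1 Introduction

Büchi [2] showed that one can quantify freely over streams of bits and keep decidability. Asor's logic GS (Guarded Successor) [1] replaces the bits by elements of an atomless Boolean algebra (BA), so that a stream can carry sentences, even those of GS itself. Its second-order quantifiers are limited, however. They are resolved together, one time point after another.

This leaves out basic questions. Suppose two specifications use auxiliary streams $y$ and $z$. To say that the first refines the second, we need
$$\forall x\,\big(\exists y\,\phi(x,y)\rightarrow\exists z\,\psi(x,z)\big).$$
Over infinite data such questions are usually undecidable, even when data can only be compared for equality [12].

Here we prove an analogue of Büchi's theorem for streams over countable BAs, with no bound on quantifier alternation. Throughout, $\mathcal B$ denotes the countable atomless BA. One special case is easy to state:

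> The first-order theory of $\mathcal B^\omega$, with the Boolean operations and the shift, is decidable.

The longer proofs are collected in the appendix.

### 1.1 QS

By Stone duality, a stream over a BA assigns a stream of bits to each point of the Stone space, and does so continuously. An atomic formula of QS requires these bit streams to satisfy a formula of Büchi's logic S1S. This pointwise reading is familiar from one-variable first-order temporal logic [7]. QS adds quantifiers over the streams.

One might hope to reduce QS to S1S in the manner of Feferman and Vaught [5]. That method needs pointwise witnesses to assemble into a global witness, and here they need not. At every point there is a bit telling whether $x$ is ever $1$, but that bit may depend discontinuously on the point.

Three earlier theories appear as fragments of QS.

- The atomic sentences are S1S.
- Unions of streams give Rabin's theory of countable BAs with quantification over ideals [13].
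- Sentences $\forall x\exists y$ with an atomic matrix express synthesis with finite lookahead, solved by Hosch and Landweber [9] and by Holtmann, Kaiser and Thomas [8].

The closest earlier result is due to Winter and Zimmermann [15], who decide the existence of computable Skolem functions for HyperLTL with any quantifier prefix. This corresponds to prenex sentences with an atomic matrix (Corollary 12). In QS, the existence of a continuous witness can itself be negated, combined with other statements, and quantified over again.

We follow Rabin in coding Stone spaces by trees. The obstacle is that a quantified stream may reveal its values arbitrarily later than the streams already coded. We handle it with the two-block buffer of [8], used inside a tree. The step can be repeated because formulas do not distinguish between codes of the same space.

### 1.2 QS and GS

GS can say "at every time, $x_t\neq0$". This compares different points at the same time, and QS cannot say it. Under stream quantifiers such conditions give full second-order arithmetic (Theorem 19).

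Outside the quantifiers they are harmless. We show that the patterns of zero and nonzero values allowed by a QS formula form an ω-regular language (Theorem 15). Hence one can decide whether all runs of a GS specification have a given QS property.

## 2 Streams over Boolean Algebras

### 2.1 Streams as Continuous Maps

A *space* is a zero-dimensional Polish space. Up to homeomorphism these are the $G_\delta$ subsets of the Cantor space $2^\omega$. The Stone spaces of nontrivial countable BAs are the nonempty compact ones. The Stone space of $\mathcal B$ is $2^\omega$, the only nonempty compact space without isolated points.

**Definition 1.** A *stream* over a space $X$ is a sequence $x_0,x_1,\dots$ of clopen sets, or equivalently a continuous map $X\to2^\omega$. For a finite alphabet $\Sigma$, a *$\Sigma$-space* is a pair $(X,f)$ with $f:X\to\Sigma^\omega$ continuous. An isomorphism of $\Sigma$-spaces is a homeomorphism commuting with the maps.

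Thus $k$ streams form a $\{0,1\}^k$-space. For a word $w$, we write $w[s,t)$ for its factor at positions $s,\dots,t-1$.

### 2.2 Codes

We use the following standard facts [13, 6]. Monadic second-order logic (MSO), nondeterministic parity automata and alternating parity automata define the same sets of labelled infinite binary trees, with effective translations. These sets are called *regular*. Their emptiness is decidable, and each nonempty one contains a tree generated by a finite automaton. The winner of a parity game with finitely many priorities is MSO-definable on its arena. Priorities are natural numbers, and the largest one seen infinitely often decides.

**Definition 2.** A *$\Sigma$-code* is a labelling $T:\{0,1\}^*\to\Sigma\cup\{\varepsilon\}$. The *output* of a path is the concatenation of its labels. The *time* $n(v)$ of a node is the number of letters strictly above it. Let $X_T$ be the set of branches with infinite output, and let $f_T$ send each to its output. We call $T$ a code of every $\Sigma$-space isomorphic to $(X_T,f_T)$.

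**Lemma 3.** Every $\Sigma$-space has a code.

**Definition 4.** A class of $\Sigma$-spaces is *regular* if it is closed under isomorphism and the set of all codes of its members is regular.

The *dead tree* is labelled $\varepsilon$ everywhere. For a finite word $w$, the code $w\cdot T$ consists of a leftward path spelling $w$, with dead right subtrees, followed by $T$.

A tree $R$ labelled by finite words has an *expansion*, which is a code. Each node labelled $w$ is replaced by such a path spelling $w$, followed by an $\varepsilon$-node with the two original children. The expansion codes the space of branches of $R$ with infinite output.

**Lemma 5.** For a regular set $\mathcal L$ of $\Sigma$-codes, one can compute a morphism $h$ from $\Sigma^*$ to a finite monoid $M$, and a regular set $\mathcal L^h$ of $M$-labelled trees, such that the expansion of $R$ is in $\mathcal L$ iff $h\circ R\in\mathcal L^h$.

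### 2.3 Eliminating a Stream Quantifier

The following theorem is the main step.

**Theorem 6.** Let $\mathcal P$ be a regular class of $(\Sigma\times\Gamma)$-spaces. Then the class
$$\exists\mathcal P=\{(X,f):(X,(f,g))\in\mathcal P\text{ for some continuous }g:X\to\Gamma^\omega\}$$
is effectively regular.

Ordinary projection of tree languages does not prove this. At the node where a code outputs the $t$-th letter of $f$, the $t$-th letter of $g$ may still be undetermined. We instead cut $f$ into blocks and postpone each block until the matching block of $g$ is known. The blocks have unbounded length, but by Lemma 5 only their images in a finite monoid matter.

We will also adjoin infinitely many fresh generators to a BA. On Stone spaces this is the product with $2^\omega$.

**Lemma 7.** If $\mathcal P$ is regular, then $\{(X,f):(X\times2^\omega,f\circ\pi_1)\in\mathcal P\}$ is effectively regular.

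## 3 QS: Quantified Streams

**Definition 8.** The formulas of QS are
$$\phi:=[\psi(\bar x)]\mid\phi\wedge\phi\mid\neg\phi\mid\exists x.\phi\mid\mathsf N\phi,$$
where $\psi$ is an S1S formula with free set variables $\bar x$. Over a space $X$, variables range over all streams.

- $[\psi(\bar x)]$ holds if $\psi(\bar x(p))$ is true for every $p\in X$.
- $\mathsf N\phi$ holds if $\phi$ holds over $X\times2^\omega$, with the free streams composed with $\pi_1$.

Truth over a countable BA means truth over its Stone space.

**Theorem 9.** Every QS formula effectively defines a regular class. Hence it is decidable whether a QS sentence holds

1. over $\mathcal B$;
2. over every nontrivial countable BA;
3. over the two-element BA;
4. over the Baire space.

*Proof.* A code satisfies $[\psi]$ iff on every branch with infinitely many letters, those letters satisfy $\psi$. This is an MSO condition. Regular classes are closed under Boolean operations, and Theorem 6 and Lemma 7 handle $\exists$ and $\mathsf N$.

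For sentences the alphabet has one letter. Placing it at every node codes $2^\omega$. Placing it on the leftmost branch codes a point. Placing it at the nodes ending in $1$ codes the Baire space. Placing it on an arbitrary nonempty prefix-closed set without leaves codes an arbitrary nonempty compact space. Each of these sets of codes is regular, so each question reduces to emptiness. ∎

Elements of the BA can be identified with time-invariant streams. Over $\mathcal B$ we may therefore allow constants. A tuple of constants is determined up to automorphism by which of its minterms vanish, so it can be replaced by existentially quantified variables with that description.

An equation between terms built from Boolean operations and the shift is an atomic formula. This gives the case announced in the introduction.

**Corollary 10.** The first-order theory of $(\mathcal B^\omega,\cup,\cap,{}',\mathrm{shift})$ is decidable.

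**Remark 11.** Asor's curly-bracket construction [1] applies to QS. Let $B_0=\{0,1\}$. Let $B_{k+1}$ consist of the formulas with constants from $B_k$, up to equivalence over $\mathcal B$. Here the constants are interpreted by any embedding of the finite algebra they generate.

These algebras form a chain, and Theorem 9 decides equality at each level. Their union is countable. It is atomless, since a fresh variable splits any satisfiable formula. We obtain a decidable language that quantifies over *all infinite sequences of its own formulas*, up to equivalence.

**Corollary 12.** For an S1S formula $\psi$, it is decidable whether $\forall x_1\exists y_1\dots\forall x_n\exists y_n.\psi$ has continuous Skolem functions.

*Proof.* Evaluate $\mathsf N\forall x_1\exists y_1\dots\mathsf N\forall x_n\exists y_n.[\psi]$ over a point. Continuous Skolem functions supply witnesses by composition. Conversely, take $x_i$ to be the coordinate introduced by the $i$-th $\mathsf N$. The witness $y_i$ is then a continuous function of $x_1,\dots,x_i$. ∎

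This is essentially the decidability result of [15]. The next application uses negation throughout.

An *ω-automatic presentation* is an ω-regular set $D$ with ω-regular relations, where equality may be any ω-regular congruence. In the *topological interpretation* over $X$ [14, 11], variables range over continuous maps $X\to D$, and formulas take open sets as values.

- An atomic formula receives the interior of the set where it holds pointwise.
- Connectives are the Heyting operations on open sets.
- $\exists$ is union, and $\forall$ is the interior of the intersection.

**Corollary 13.** Let $X$ be the Cantor or the Baire space. For every ω-automatic presentation, it is decidable whether a first-order sentence has value $X$. In particular, the following are decidable:

1. Moschovakis's model of intuitionistic analysis [11], restricted to numbers with order and successor and to binary sequences;
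2. Scott's model of the intuitionistic reals [14], in the language $(+,<,\mathbb Z)$.

Erdélyi-Szabó [4] proved decidability of Scott's model as an ordered $\mathbb Q$-vector space. In contrast, Cherlin [3] showed that the *ring* of continuous real functions on a nondiscrete metric space has an undecidable theory.

## 4 QS and Guarded Successor

In this section the algebra is $\mathcal B$.

### 4.1 Supports

**Definition 14.** The *support sequence* of a $\Sigma$-space $(X,f)$ is the word $W$ with $W_t=\{f(p)_t:p\in X\}$.

For a tuple of streams, $W_t$ lists the nonzero minterms of $\bar x_t$. By quantifier elimination for atomless BAs, it determines every constant-free first-order property of $\bar x_t$.

**Theorem 15.** The support sequences of the tuples of streams over $\mathcal B$ that satisfy a given QS formula form an effectively ω-regular language.

A tree automaton cannot check that some branch has a given letter at each time. The proof shows that boundedly many branches suffice to organize all the witnesses. Every witness not on those branches can be attached to one of them, at a place where further subtrees do not affect acceptance.

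A *GS condition* is a Boolean combination of statements $\forall t.\theta$. Here $\theta$ is a first-order BA formula about $\bar x_t,\dots,\bar x_{t+k}$, about values at fixed times, and about constants.

**Corollary 16.** Satisfiability and validity over $\mathcal B$ are decidable for Boolean combinations of GS conditions and QS formulas on common free streams.

*Proof.* By disjunctive normal form, it suffices to treat the conjunction of one GS condition and one QS formula. Introduce a variable for each shifted stream, fixed-time value and constant in the GS condition, and add their descriptions to the QS formula. The GS condition is now an ω-regular property of the support sequence. Intersect it with the language of Theorem 15. ∎

### 4.2 Time-Compatible Synthesis

Following [1], a function from input streams $\bar x$ to output streams $\bar y$ is *time-compatible* (TC) if $\bar y_t$ depends only on $\bar x_0,\dots,\bar x_t$.

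**Definition 17.** A formula is *positive* if it is built from constant-free atomic formulas by $\wedge$, $\vee$, $\exists x$ and the combined quantifier $\mathsf N\forall x$.

**Theorem 18.** For positive $\phi(\bar x,\bar y)$, it is decidable whether some TC function $F$ satisfies $\phi(\bar x,F(\bar x))$ for all inputs over $\mathcal B$. If one does, we can compute one given by Boolean-function recurrences with lookback one and finitely many auxiliary streams.

### 4.3 What Cannot Be Quantified

Corollary 16 and Theorem 18 keep GS conditions and time-compatibility outside the stream quantifiers. Neither can be allowed freely inside them.

**Theorem 19.**

1. Let $\theta(\bar z)$ be a constant-free first-order BA formula. Extend QS over $\mathcal B$ by the atomic formula $\forall t.\theta(\bar x_t)$. If $\theta$ is equivalent to an equation, the extension is decidable. Otherwise it interprets true second-order arithmetic.
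2. Extend QS over $\mathcal B$ by the quantifier "there is a TC function $F$ such that $\phi(x,F(x),\bar z)$ for all $x$", where the streams $\bar z$ remain free. This extension also interprets true second-order arithmetic.

### 4.4 Complexity

QS contains S1S, so it has no elementary decision procedure [10]. Each step in the proof of Theorem 9 costs a bounded number of exponentials. The procedure therefore runs within a tower of exponentials whose height is linear in the length of the formula.

## 5 Conclusion

Streams over countable BAs admit unrestricted quantification, provided that temporal properties are read point by point. Over $\mathcal B$ the resulting logic can speak about infinite sequences of its own formulas, and can be used to verify the runs of GS specifications. We leave open whether Theorem 18 extends to a decision procedure for all QS formulas.

## Appendix: Proofs

For a node $v$, write $\langle v\rangle$ for the set of branches through $v$.

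### Proof of Lemma 3

Write $X=\bigcap_nO_n$ with each $O_n\subseteq2^\omega$ open. Label the tree from the root down. Suppose $n$ letters lie strictly above $v$. Label $v$ by $a$ if $\langle v\rangle\subseteq O_n$, the set $\langle v\rangle\cap X$ is nonempty, and $f(p)_n=a$ throughout that set. Otherwise label it $\varepsilon$.

A branch with infinite output lies in every $O_n$. Along a branch $p\in X$, openness and continuity ensure that each next letter of $f(p)$ is eventually output. ∎

### Proof of Lemma 5

Take a nondeterministic parity automaton $\mathcal A$ for $\mathcal L$, with states $Q$ and priority function $\mathrm{pr}$. Let $M$ consist of all sets of triples $(q,k,q')$, where $q,q'\in Q$ and $0\le k\le\max\mathrm{pr}$. Multiply by
$$mm'=\{(q,\max(k,k'),q''):(q,k,q')\in m,\ (q',k',q'')\in m'\}.$$
The identity is $\{(q,0,q):q\in Q\}$.

Let $h(a)$ consist of the triples $(q,\mathrm{pr}(q),q')$ for which $\mathcal A$ has a transition $(q,a,q',q'')$ with $q''$ accepting the dead tree. Then $h(w)$ records the entry state, largest priority and exit state of the partial runs on the path spelling $w$.

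The automaton for $\mathcal L^h$, in state $q$ at a node labelled $m$, chooses $(q,k,q')\in m$ and a transition of $\mathcal A$ from $q'$ on the label $\varepsilon$. It emits the priority $\max(k,\mathrm{pr}(q'))$. It has an accepting run on $h\circ R$ iff $\mathcal A$ has one on the expansion of $R$. ∎

### Proof of Theorem 6

Let $\mathcal L$ be the set of codes of members of $\mathcal P$, and take $h$ and $\mathcal L^h$ from Lemma 5. Fix a $\Sigma$-code $T$.

A *schedule* is a set $L$ of nodes that contains the root and meets every branch in $X_T$ infinitely often. A node $v\in L$ is *active* if it has at least two proper ancestors in $L$. Let $v'$ be the nearest of them and $v''$ the next. Let $\beta(v)$ be the output from $v''$ inclusive to $v'$ exclusive.

An *answer* $\gamma$ assigns to each active $v$ a word $\gamma(v)\in\Gamma^{|\beta(v)|}$. Let $R_{L,\gamma}$ label each active $v$ by the letterwise pairing $\beta(v)\otimes\gamma(v)$, and every other node by the empty word.

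*Each $R_{L,\gamma}$ describes $(X_T,(f_T,g))$ for a continuous $g$.* Along a branch $p\in X_T$, the words $\beta(v)$ concatenate to $f_T(p)$. Along any other branch they concatenate to a prefix of its finite output. So $R_{L,\gamma}$ has infinite output exactly on $X_T$, with first component $f_T$. The second component is continuous, since each of its letters is fixed at a finite node.

*Every continuous $g:X_T\to\Gamma^\omega$ arises this way.* Put the root in $L$. Having put $u$ in $L$, add the minimal proper descendants $v$ of $u$ such that the first $n(u)$ letters of $g$ are constant on $\langle v\rangle\cap X_T$. By continuity, every branch of $X_T$ through $u$ meets such a $v$. So $L$ is a schedule.

For active $v$, let $\gamma(v)$ be the common value of $g(p)[n(v''),n(v'))$ for $p\in\langle v\rangle\cap X_T$. If that set is empty, choose any word of the right length. The second component of $R_{L,\gamma}$ is then $g$.

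Since $\mathcal L$ contains *all* codes of members of $\mathcal P$, it follows that $(X_T,f_T)\in\exists\mathcal P$ iff $h\circ R_{L,\gamma}\in\mathcal L^h$ for some $L$ and $\gamma$. The words $\gamma(v)$ can be chosen independently at different nodes. So this holds iff there are a schedule $L$ and a tree $m\in\mathcal L^h$ such that

- $m(v)=1$ at inactive nodes, and
- $\beta(v)$ belongs to the projection of $h^{-1}(m(v))$ to $\Sigma^*$ at active nodes.

There are finitely many such projections, and each is a regular word language. The whole condition is therefore an MSO property of $T$. ∎

### Proof of Lemma 7

Define $T^\times(b_1c_1\dots b_nc_n)=T(b_1\dots b_n)$, and label the nodes of odd length by $\varepsilon$. This codes $(X_T\times2^\omega,f_T\circ\pi_1)$.

In the acceptance game of an automaton on $T^\times$, the past directions $c_i$ do not affect the remaining subtree and may be forgotten. The resulting game is the acceptance game of an alternating parity automaton on $T$. ∎

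### Proof of Corollary 13

A continuous map $X\to D$ is a tuple of streams satisfying an atomic formula. Every open set is $\bigcup_tz_t$ for some stream $z$. Inclusion between such sets is atomic, and so is inclusion of one in the set where a given ω-regular relation holds.

Each clause of the interpretation describes its value as the least or greatest open set with a property expressible from the values of subformulas. By induction, "$\bigcup_tz_t$ is the value of $\chi(\bar x)$" is a QS formula. Now apply Theorem 9.

For (1), present $n$ as $0^n10^\omega$. Number variables then range over locally constant functions instead of constants. This changes no value: by induction on formulas, parameters that agree on a clopen set give values that agree on it.

For (2), present a real as $n+\sum_{i\ge1}d_i2^{-i}$ with $d_i\in\{-1,0,1\}$. The integer $n$ is written on a parallel track, in binary with the least significant digit first, with a sign and an end marker. Carries are bounded, so equality, order, addition and integrality are ω-regular.

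The value of a presentation depends continuously on it. It remains to see that every continuous $g:X\to\mathbb R$ has a continuous presentation. Every open cover of $X$ is refined by a clopen partition. So we can choose a locally constant $n$ with $r_0=g-n\in(-1,1)$, and then locally constant digits with $r_i=2r_{i-1}-d_i\in(-1,1)$. ∎

### Proof of Theorem 15

We first record an observation.

**Claim A.** Let $\mathcal K$ be a regular set of trees over $(\Sigma\cup\{\varepsilon\})\times\Omega$. Consider the words $V\in\Omega^\omega$ for which some code, with each node $v$ additionally labelled $V_{n(v)}$, belongs to $\mathcal K$. They form an effectively ω-regular language.

*Proof.* Play the emptiness game of an automaton for $\mathcal K$ on positions $(q,n)$. One player chooses a label $\alpha$ and a transition on $(\alpha,V_n)$. The other chooses a child. The counter $n$ increases iff $\alpha\neq\varepsilon$. The first player wins iff the required code exists. The arena is definable in finitely many copies of $(\omega,<,V)$, so winning is an S1S property of $V$. ∎

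**Slots.** The condition that $X_T$ is nonempty, closed and without isolated points is expressible in MSO. So by Theorem 9 there is a nondeterministic parity automaton $\mathcal A$, with states $Q$, accepting exactly the codes of tuples over $\mathcal B$ that satisfy the formula. Take $M$ and $h$ as in the proof of Lemma 5. Choose $\ell\ge1$ such that $m^\ell$ is idempotent for all $m\in M$.

The *type* of a code is the set of states from which $\mathcal A$ accepts it. The type of $w\cdot T$ depends only on $h(w)$ and the type of $T$.

A *slot of type $\zeta$* consists of $\ell$ consecutive $\varepsilon$-nodes on a leftward path, together with their right subtrees, all of type $\zeta$. Its *time* is the time of those $\ell$ nodes. A branch *passes* the slot if it goes left at all of them. To *pump* the slot is to insert finitely many further slots of type $\zeta$ immediately above it.

Pumping any family of pairwise disjoint slots preserves acceptance. Indeed, the partial runs through one node of a slot are described by an element $m_\zeta\in M$ depending only on $\zeta$, and $m_\zeta^{j\ell}=m_\zeta^\ell$ for $j\ge1$. So the run on each slot can be replaced by a run on the pumped slot. The new run has the same entry state, exit state and largest priority along the path, and accepts the right subtrees.

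**Certificates.** Put $K_0=|M|^2\,2^{|Q|}$ and $K=K_0+\ell\,2^{|Q|}$. Fix a sequence $W$ of subsets of $\Sigma$.

Say that $(\zeta,s)$ *serves* $(t,a)$ if $s\le t$ and there is a code of type $\zeta$ whose infinite outputs all lie in $W_s\times W_{s+1}\times\cdots$, one of them having $a$ at position $t-s$.

A *certificate* for $W$ consists of words $w^1,\dots,w^K\in\Sigma^\omega$ and sets of types $\Theta^i_s$, for $i\le K$ and $s\in\omega$, satisfying the two conditions below. Call $(\zeta,s)$ *listed* if $\zeta\in\Theta^i_s$ for some $i$. Call $(t,a)$ a *demand* if $a\in W_t\setminus\{w^1_t,\dots,w^K_t\}$.

- **(I)** Some accepted code has all its infinite outputs in $W_0\times W_1\times\cdots$. It has $K$ branches, not necessarily distinct, with outputs $w^1,\dots,w^K$. It has a family of pairwise disjoint slots such that, whenever $\zeta\in\Theta^i_s$, the $i$-th branch passes a slot of the family of type $\zeta$ and time $s$.
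- **(II)** Every demand is served by a listed pair. For each $s_*$, all but finitely many demands are served by listed pairs of time at least $s_*$.

Condition (I) is ω-regular in $W$ and the certificate, by Claim A. The serving relation is S1S-definable from $W$, by Claim A applied to the suffix from $s$ with position $t$ marked. So having a certificate is an S1S property of $W$. We show that it characterizes the support sequences.

**Soundness.** Assign each demand $(t,a)$ to a listed pair that serves it and has the largest possible time. There is one, because the time is at most $t$. By (II), each pair receives finitely many demands.

For each demand, pump a corresponding slot of the code in (I), using $\ell$ copies of a code that witnesses the service. The result is accepted. Its infinite outputs include the old ones. Each new one consists of a prefix $w^i[0,s)$ followed by an output of an inserted code. So all infinite outputs stay within $W$ and every demand is met. The support sequence is exactly $W$.

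**Completeness.** Let $(X,f)$ satisfy the formula, with $X$ a Cantor space, and let $W$ be its support sequence. For clopen $U$, write $U/s$ for the $\Sigma$-space on $U$ obtained by deleting the first $s$ letters of $f$.

Fix $p\in X$. Choose a strictly decreasing base of clopen neighbourhoods $O_1,O_2,\dots$ of $p$ such that the first $i$ letters of $f$ are constant on $O_i$. Colour each pair $i<j$ by $h(f(p)[i,j))$ and by the type of a chosen code of $(O_i\setminus O_j)/i$. As in Büchi's argument, Ramsey's theorem gives times $s_1<s_2<\cdots$ whose pairs all have the same colour $(e_p,\eta_p)$.

Put $U_i=O_{s_i}$, and let $T_i$ be the chosen code of $(U_i\setminus U_{i+1})/s_i$. We add a superscript $p$ to these objects when needed. All the codes $w\cdot T_i$ with $h(w)=e_p$ have the same type $\zeta_p$, which is determined by $(e_p,\eta_p)$.

For $r>s_1$, the *state* of $p$ at time $r$ is
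$$\big(e_p,\ \eta_p,\ h(f(p)[s_1,r))\big).$$
There are at most $K_0$ states. Homogeneity gives
$$h(f(p)[s_j,r))=h(f(p)[s_1,r))\qquad\text{for }r\ge s_{j+1}.\tag{1}$$

Two points *meet* if their states agree at infinitely many times. Among any $K_0+1$ points, two meet. Let $P$ be a maximal set of points no two of which meet. Then $1\le|P|\le K_0$, and every point meets a member of $P$.

**Claim B.** For each $s_*$ there is $t_*$ such that every $(t,a)$ with $t\ge t_*$ and $a\in W_t$ is served by a pair $(\zeta_q,s^q_j)$ with $q\in P$ and $s^q_j\ge s_*$.

*Proof.* For each point $p$, choose in turn

- a point $q\in P$ that meets $p$,
- an index $j$ with $s^q_j\ge s_*$,
- a time $r_p\ge s^q_{j+1}$ at which the states of $p$ and $q$ agree,
- an index $i_p$ with $s^p_{i_p}\ge r_p$.

Finitely many of the sets $U^p_{i_p}$ cover $X$. Let $t_*$ be the largest $r_p$ in such a cover.

Let $t\ge t_*$ and $a\in W_t$. The clopen set where $f$ has letter $a$ at time $t$ intersects a member $U^p_{i_p}$ of the cover. There are no isolated points, so the intersection contains some $z\neq p$. Then $z\in U^p_i\setminus U^p_{i+1}$ for some $i\ge i_p$. Put
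$$w=f(q)[s^q_j,r_p)\;f(p)[r_p,s^p_i).$$
By (1) and the agreement of states, $h(w)=h(f(p)[s^p_1,s^p_i))=e_p$. So $w\cdot T^p_i$ has type $\zeta_p=\zeta_q$. Read from time $s^q_j$, its outputs stay within $W$. One of them agrees with $f(z)$ from time $r_p$ on, and so has $a$ at time $t$. ∎

Take $t_*$ for $s_*=0$. Choose $i_0\ge2$ so large that the sets $U^q_{i_0}$, for $q\in P$, are disjoint and $s^q_{i_0}\ge t_*$.

For $q\in P$, build a code as follows. Its leftmost branch outputs $f(q)$. At each time $s^q_j$ this branch passes a slot whose right subtrees are
$$f(q)[s^q_j,s^q_i)\cdot T^q_i,\qquad i_0+(j-1)\ell\le i<i_0+j\ell.$$
All its other right subtrees are dead. Since $i>j$, these slots have type $\zeta_q$. The result codes $U^q_{i_0}/0$, because $U^q_{i_0}$ is the one-point compactification of the disjoint union of the sets $U^q_i\setminus U^q_{i+1}$ with $i\ge i_0$.

Partition the rest of $X$ into finitely many nonempty clopen *pieces*, on each of which the first $t_*$ letters of $f$ are constant. Choose a code for each piece. Call a type *frequent* if at least $\ell$ of these codes have it.

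Hang these codes as right subtrees of a leftward path of $\varepsilon$-nodes, with equal types adjacent. Below them hang the codes of the sets $U^q_{i_0}$, and end the path with the dead tree. The result codes $(X,f)$, so it is accepted. Each frequent type supplies a slot of time $0$, passed by the branches of the points of $P$.

As distinguished branches take those of $P$, together with one point from each piece whose type is not frequent. There are at most $K$ of them, and we repeat branches if necessary. List the slots just described. Then (I) holds.

A demand with $t<t_*$ must occur on a piece of frequent type, so it is served at time $0$. Claim B gives the rest of (II). ∎

### Proof of Theorem 18

Positive formulas are preserved by pullback: if $(X,f)$ satisfies one and $g:X'\to X$ is continuous, then $(X',f\circ g)$ satisfies it too. We argue by induction. The claim is clear for atomic formulas, $\wedge$ and $\vee$. For $\exists$, compose the witness with $g$. For $\mathsf N\forall x.\phi$, we know that $\phi$ holds on $X\times2^\omega$ with $x=\pi_2$. Given any stream $x'$ on $X'\times2^\omega$, pull back along $(p,c)\mapsto(g(p),x'(p,c))$.

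Let $\Sigma=\{0,1\}^k$, with $k\ge1$, and $\Gamma$ be the input and output alphabets. A function $\sigma:\Sigma^+\to\Gamma$ induces $\hat\sigma:\Sigma^\omega\to\Gamma^\omega$. Call $\sigma$ *good* if $(\Sigma^\omega,(\mathrm{id},\hat\sigma))$ satisfies $\phi$. We claim that a suitable $F$ exists iff some $\sigma$ is good.

If $\sigma$ is good, then $F(\bar x)=\hat\sigma\circ\bar x$ is TC. It satisfies $\phi$ by pullback along $\bar x$.

Conversely, let $F$ be given. View $\mathcal B$ as the clopen algebra of $2^\omega$, so that each element depends on finitely many coordinates. At time $t$, let the inputs be $k$ distinct coordinates on which no earlier input or output depends. Let $g:\Sigma^\omega\to2^\omega$ write its argument into the chosen coordinates and $0$ into all others. Then $\bar x\circ g$ is the identity, and $\bar y_t\circ g$ depends only on the first $t+1$ letters. This defines a $\sigma$, which is good by pullback.

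To code $(\Sigma^\omega,(\mathrm{id},\hat\sigma))$, read each node of length $kn$, for $n\ge1$, as a word $u\in\Sigma^n$. Label it by the last letter of $u$ paired with $\sigma(u)$, and label the other nodes $\varepsilon$. By Theorem 9, the codes of this form with $\sigma$ good make up a regular set. Its emptiness is decidable. If it is nonempty, we can compute a good $\sigma$ given by a finite-state machine. Writing the state of that machine in binary on auxiliary streams gives the required recurrences. ∎

### Proof of Theorem 19

A *clock* is a stream $d$ that has exactly one $1$ at every point. We view it as a locally constant function from the Stone space to $\mathbb N$. Call it *uniform* if this function is constant. It suffices to define uniformity, for the following reason.

The uniform clocks form a copy of $\mathbb N$ with a definable successor. For a uniform clock $n$ and an element $a$, the statement $x_n=a$ is atomic. Hence $x_m=y_n$ is definable. Take a stream $y$ with pairwise distinct entries. Every function $G:\mathbb N\to\mathbb N$ is represented by the stream $x_m=y_{G(m)}$. So we can quantify over all such functions, and this defines addition and multiplication.

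**(1)** Let $\mathcal F$ be the family of supports of the tuples satisfying $\theta$, and let $\Delta=\bigcup\mathcal F$. The formula $\theta$ is equivalent to an equation iff $\mathcal F$ consists of all nonempty subsets of $\Delta$. In that case the new formula is already atomic in QS.

Otherwise one of the following cases applies. In each, the description of the tuple of streams $f$ is expressible in QS.

*Case 1: $\mathcal F$ is not closed under nonempty subsets.* There are $S\in\mathcal F$ and $a\in S$ such that $S_0=S\setminus\{a\}$ is nonempty and not in $\mathcal F$. Fix $c\in S_0$, and let $U\neq0,1$ be an element. Outside $U$, let $f$ be time-invariant with support $S_0$. On $U$, let it show $c$ at time $d$ and $a$ at all other times.

Then $\forall t.\theta(f_t)$ holds iff $d$ is not constant on $U$. As $\mathcal B$ is atomless, some such $U$ and $f$ satisfy this condition iff $d$ is not uniform.

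In the remaining cases $\mathcal F$ is closed under nonempty subsets. Take a minimal nonempty $S\subseteq\Delta$ outside $\mathcal F$. It contains two distinct letters $a$ and $b$. Put $S_0=S\setminus\{a,b\}$.

*Case 2: $S_0$ is empty.* Let $f$ show $a$ at time $d$ and $b$ otherwise. Then $\forall t.\theta(f_t)$ holds iff $d$ is uniform.

*Case 3: $S_0$ contains a letter $c$.* Let $U$ and $V$ be disjoint nonzero elements with $U\cup V\neq1$. Outside them, let $f$ be time-invariant with support $S_0$. At time $d$, let it show $a$ on $U$ and $b$ on $V$. At other times let it show $c$ on both.

Then $\forall t.\theta(f_t)$ holds iff $d$ takes no common value on $U$ and $V$. Some such $U$, $V$ and $f$ satisfy this condition iff $d$ is not uniform.

**(2)** Write $x_d$ for the element that, at each point, takes the value of $x$ at time $d$. Let $\phi(x,y,d)$ be the QS formula
$$(x_d=0\wedge y_d=0)\ \vee\ (x_d\neq0\wedge y_d=1).$$
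If $d$ is uniform, a TC solution sets $y_t=0$ when $x_t=0$ and $y_t=1$ otherwise.

Suppose instead that $d$ takes values $m<n$. Compare the input that is always $0$ with the input that is $1$ at time $n$ and $0$ elsewhere. They agree up to time $m$. Yet they require different values of $y_m$ on the part where $d=m$, so no TC solution exists. The new quantifier therefore defines uniformity. ∎
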